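# Depth of Near-Range Ambiguity Function Notches for Phase-Only Radar Codes: An Area Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine, up to logarithmic factors, the depth in decibels of a narrow near-range notch in the ambiguity function of a phase-only code. The receiver is a matched filter, and each of the lags $1,\dots,R$ holds a unit-power scatterer whose Doppler frequency is uniform on a common interval of width $W$. Let $A=RW$ and $\ell=1+\ln R$, and let $c,C$ denote positive absolute constants. For $A\le c/\ell^2$ and every code length $N\ge R/A^2$, the best Signal to Interference Ratio (SIR) over continuous phases satisfies $c/(A\ell)\le\ln(\mathrm{SIR}/N^2)\le C\ell^2/A$, wherever the interval lies. The upper bound improves to $C/A$ for an interval centered at the target Doppler. Both upper bounds hold for all $N>R$ and all phase alphabets. We also prove that the shortest continuous-phase code whose first $R$ range cuts share a Doppler null of order $m$ has length between $cm^2R/\ell^2$ and $Cm^2R\ell$.**

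***Index Terms*—Cognitive radar, ambiguity function shaping, phase-only codes, performance bounds, Doppler nulls.**

## I. Introduction

A radar that knows where the clutter lies in the range-Doppler plane can transmit a code whose ambiguity function is small there. Aubry, De Maio, Jiang, and Zhang [1] cast the constant modulus version of this design as a complex quartic minimization and attacked it by maximum block improvement. In their experiments, the SIR rises with the code length. Their analysis leaves open how much a better algorithm or a longer code could achieve.

Two lines of work bear on this question. The first uses volume arguments, from the clear-area bound of Price and Hofstetter [2] to the low ambiguity zone bounds of [3], [4]. These concern zones around the origin and take effect once the area exceeds a constant. They do not limit the depth of a small notch.

The second concerns polynomials with coefficients of modulus at most one and a unimodular constant term. Borwein and Erdélyi [5] proved that such a polynomial has $L^1$ norm at least $\exp(-C/a)$ on a short arc of length $a$. Borwein, Erdélyi, and Kós [6] proved that a zero of order $m$ at $1$ requires degree at least $cm^2$. Each range cut of a phase-only code of length $N$ is such a polynomial. Hence $\mathrm{SIR}\le N^2\exp(C/W)$ for a Doppler interval of width $W$, and a null of order $m$ requires $N\ge cm^2$. These are the closest earlier bounds we know of, and they treat one cut at a time.

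On the constructive side, one-bit sigma-delta modulation attains exponential accuracy for a single linear output [7]. Prouhet–Thue–Morse trains of Golay waveforms [8] produce a null of order $m$ with $2^m$ pulses, in a model where the Doppler phase is constant within each pulse.

In this work, we show that the cuts at lags $1,\dots,R$ constrain one another, so that the depth of a narrow notch is governed by its *area* $RW$. We reduce the single-cut exponent by a factor of order $R/(1+\ln R)^2$, and by a factor of order $R$ at the target Doppler. We then construct continuous-phase codes that attain the new exponent up to logarithmic factors. An example shows that the law can fail for notches far from lag zero.

Section II fixes the model. Section III states the bounds and the construction, and Section IV discusses their consequences and scope. Section V concludes. The proofs are in the Appendix.

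### A. Notation

We write $j=\sqrt{-1}$ and $e(t)=\exp(j2\pi t)$. The distance from $t\in\mathbb R$ to the nearest integer is $\langle t\rangle$. A bar denotes conjugation, and $\tilde f$ is the polynomial obtained by conjugating the coefficients of $f$. The usual norms on $\mathbb C^R$ are $|\cdot|_1$ and $|\cdot|_\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. System Model & Problem Formulation

Let $\Omega_\infty$ be the set of codes $\boldsymbol s=(s_0,\dots,s_{N-1})$ with $|s_n|=1$. It contains every finite-alphabet phase code. The range cut at lag $r\ge0$ is

$$f_r(z)=\sum_{n=0}^{N-1-r}s_n\bar s_{n+r}z^n .$$

A scatterer at lag $r$, with normalized Doppler frequency $\nu$ relative to the target, produces the matched filter output $f_r(e(\nu))$. The target produces $N$.

We place one unit-power scatterer at each lag $1,\dots,R$, where $R<N$. The scatterers are uncorrelated, and their Doppler frequencies are uniform on an interval with center $\nu_0$ and width $0<W\le1$. By [1, Eq. (4)], the interference power and the SIR are

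$$\Phi(\boldsymbol s)=\sum_{r=1}^R\Phi_r,\qquad \Phi_r=\frac1W\int_{-W/2}^{W/2}|f_r(e(\nu_0+\nu))|^2d\nu,\qquad \mathrm{SIR}=\frac{N^2}{\Phi(\boldsymbol s)}.\tag{1}$$

This describes clutter with a common Doppler band in the first $R$ range rings. Lag zero is omitted because $f_0$ does not depend on the phases. Throughout,

$$A=RW,\qquad \ell=1+\ln R,\qquad \zeta=e(\nu_0).$$

Our problem is to estimate the minimum of $\Phi$ over $\Omega_\infty$. We also study $N^\star(m,R,\nu_0)$, the least $N>R$ for which some $\boldsymbol s\in\Omega_\infty$ makes all of $f_1,\dots,f_R$ vanish to order at least $m$ at $\zeta$.

*Remark 1:* For computation, [1] replaces the integrals by averages over a grid of $N_\nu$ frequencies. Our bounds concern the physical quantity (1). The grid average has no comparable floor: for even $N_\nu$, the uncoded sequence of length $N_\nu+1$ has $f_1=0$ at every nonzero grid frequency.

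## III. Design Limits

### A. Lower Bounds on the Interference Power

*Theorem 3.1:* For every $N>R\ge1$, every $\nu_0$, every $0<W\le1$, and every $\boldsymbol s\in\Omega_\infty$,

$$\Phi(\boldsymbol s)\ge\exp\left(-C\ell-\frac{C\ell^2}{A}\right).$$

*Proof:* See Appendix A. ∎

The proof uses a quadratic identity linking $f_0$ to the other cuts. It is a relative of Siebert's self-transform property [9], evaluated at complex Doppler frequencies. The identity forces one of $f_1,\dots,f_R$ to be non-negligible at a point inside the unit disk. A harmonic measure estimate of the kind used in [5] carries this information to the notch.

At the target Doppler, the logarithms can be removed.

*Theorem 3.2:* If $\nu_0=0$, $A\le1$, and $N>R$, then every $\boldsymbol s\in\Omega_\infty$ satisfies

$$\Phi(\boldsymbol s)\ge\exp(-C/A).$$

*Proof:* See Appendix B. ∎

This proof is a dimension count in the spirit of [3], [4], applied only to the beginning of the code. We isolate that part with band-limited weights modeled on the transform of the Kaiser window [10].

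### B. Edge Cancellation Method

Conjugating a code mirrors the Doppler axis, so we may assume $-1/2\le\nu_0\le0$. Put $P=8R$. Let $\alpha=1/P$ if $\nu_0\ge-1/4$ and $\alpha=-1/P$ otherwise. The frequencies $\mu_r=\alpha r-\nu_0$ then satisfy

$$\mu_r=\mu_0+\alpha r\in\left[\frac1P,\frac12-\frac1P\right]\quad(1\le r\le R),\qquad |\alpha|=\frac1P.\tag{2}$$

We use a perturbed chirp $s_n=e(\alpha n^2/2)\exp(j\theta_n)$ with real $\theta_n$. Writing $\Delta_r\theta_n=\theta_n-\theta_{n+r}$, we have

$$s_n\bar s_{n+r}\zeta^n=e(-\alpha r^2/2)\,e(-\mu_rn)\exp(j\Delta_r\theta_n).\tag{3}$$

When $\theta=0$ and the notch is narrow, each lag product is a tone outside the notch. It leaks into the notch only because it starts and stops abruptly. The next theorem cancels $m$ moments of such a disturbance at all $R$ lags simultaneously.

*Theorem 3.3:* There is an absolute constant $C_0\ge16$ with the following property. Let $\mu_r$ satisfy (2), and let $m\ge1$ and $T\ge C_0m^2R\ell$ be integers. Suppose that the complex numbers $b_{r,n}$, $1\le r\le R$, $0\le n<T$, satisfy

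$$\sum_{r=1}^R\max_J\Big|\sum_{n\in J}b_{r,n}\Big|\le P\ell,\tag{4}$$

where $J$ ranges over subintervals of $[0,T)$. Then there is a real sequence $\theta$, supported in $[R,T-R)$, such that

$$\sum_{n=0}^{T-1}p(n)\Big[b_{r,n}+e(-\mu_rn)\big(\exp(j\Delta_r\theta_n)-1\big)\Big]=0\tag{5}$$

for every $1\le r\le R$ and every polynomial $p$ of degree less than $m$.

*Proof:* See Appendix C. ∎

The perturbation consists of a weak carrier and $R$ weaker tones. The intermodulation product of the carrier with the $r$-th tone falls in the notch at lag $r$, which gives nearly independent control of the lags. As in the construction of spherical designs in [11], a sampling inequality for polynomials turns local control into exact moment conditions. We solve these conditions by the iteration of Graves [12].

*Theorem 3.4:* If $A\le c/\ell^2$, then for every $\nu_0$ and every $N\ge R/A^2$ there is a continuous-phase code with

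$$\Phi(\boldsymbol s)\le\exp\left(-\frac{c}{A\ell}\right).$$

*Proof:* See Appendix D. ∎

*Corollary 3.5:* For all $m,R\ge1$ and all $\nu_0$,

$$\frac{c\,m^2R}{\ell^2}\le N^\star(m,R,\nu_0)\le Cm^2R\ell .$$

If $m\ge C\ell$, then also $N^\star(m,R,0)\ge cm^2R$.

*Proof:* See Appendix E. ∎

Counting equations would suggest a length of order $mR$. The corollary shows that the true dependence on $m$ is quadratic.

## IV. Performance Assessment

Let $\mathrm{SIR}^\star$ be the optimum over $\Omega_\infty$. For $A\le c/\ell^2$ and $N\ge R/A^2$, Section III gives

$$\frac{c}{A\ell}\ \le\ \ln\frac{\mathrm{SIR}^\star}{N^2}\ \le\ \begin{cases}C/A,&\nu_0=0,\\ C\ell^2/A,&\text{any }\nu_0.\end{cases}\tag{6}$$

Thus the notch depth in decibels, measured from the level of a single chip, is inversely proportional to the area, up to logarithmic factors in $R$. The upper bounds apply to every design algorithm and remain valid when scatterers are added. Our constants are large and not optimized, so (6) is a scaling law and gives no numerical prediction for the short codes simulated in [1].

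Suppose that the Doppler interval stays at distance $\delta>0$ from the integers. The uncoded sequence then has $\Phi\le R/(4\delta^2)$. At every length, the gain of an optimized phase code over uncoded transmission is therefore at most $R\exp(C\ell+C\ell^2/A)/(4\delta^2)$.

This saturation is caused by the constant modulus constraint. For the amplitude taper $s_n=\binom{N-1}{n}$, Parseval's identity gives, at all lags,

$$\frac{|f_r(e(\nu))|}{\sum_n|s_n|^2}\le 2N\max_\xi|\cos\pi\xi\,\cos\pi(\xi+\nu)|^{N-1}=2N\left(\frac{1+|\cos\pi\nu|}{2}\right)^{N-1}.$$

Its SIR in the same scenario grows exponentially with $N$.

The position of the lags in Theorem 3.1 also matters.

*Proposition 4.1:* Let $1/8\le|\nu_0|\le3/8$, $W\le c$, and $N\ge3W^{-2}$. There is a continuous-phase code with $|f_r(e(\nu_0+\nu))|\le\exp(-c/W)$ for all $|\nu|\le W/2$ and all $W^{-2}\le r\le N-2W^{-2}$.

*Proof:* See Appendix F. ∎

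For small $W$, a remote notch with $\lfloor1/W\rfloor$ lags can thus have depth of order $1/W$. The same notch placed at lags $1,\dots,\lfloor1/W\rfloor$ has depth $O(\ln^2(1/W))$.

Finally, our constructions use continuous phases. Exact nulls need not exist over a finite alphabet. For a binary code and $R\ge2$, the integers $f_1(1)$ and $f_2(1)$ have opposite parity and cannot both vanish.

## V. Conclusion

We have bounded the interference suppression available to phase-only codes when clutter fills a Doppler interval at the first $R$ lags. For small notch areas and sufficiently long continuous-phase codes, the bound on the depth is attained up to logarithmic factors in $R$. The remaining gap is a factor of order $\ell$ at the target Doppler and $\ell^3$ elsewhere. Closing this gap, finding the depth attainable with a fixed alphabet, and describing the transition from near to remote notches remain open.

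## Appendix

### A. Proof of Theorem 3.1

*Lemma A.1:* Let $f$ be a polynomial with coefficients of modulus at most one. Suppose that $E=W^{-1}\int_{-W/2}^{W/2}|f(e(\nu))|^2d\nu\le1$. Then, for $y\ge W$,

$$|f(\exp(-2\pi y))|\le6(1+1/y)\,E^{W/(16y)} .$$

*Proof:* Put $a=W/2$ and $G(u)=(u^2-a^2)f(e(u))$. The circle through $-a$, $a$, and $2jy$ has diameter $H=2y+a^2/(2y)\le3y$. Consider the part of its interior above the real axis.

On the circular boundary, $|u^2-a^2|=H\,\Im u$ by the circumradius formula. Also $|f(e(u))|\le1+1/(2\pi\Im u)$. Hence $|G|\le6y(y+1)$ there.

The angle subtended at $u$ by $[-a,a]$ is harmonic, equals $\pi$ on the chord, and is constant on the arc. The harmonic measure of the chord at $jy$ is therefore

$$\omega=\frac{2\arctan(a/y)-2\arctan(a/2y)}{\pi-2\arctan(a/2y)}\ge\frac{4a}{5\pi y}\ge\frac{W}{8y}.$$

Its density is at most the half-plane Poisson kernel, which is at most $1/(\pi y)$. The mean of $|G|^2$ on the chord, under normalized harmonic measure, is thus at most $a^4WE/(\pi y\omega)\le y^4E$. Subharmonicity of $\ln|G|$ and Jensen's inequality give

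$$y^2|f(\exp(-2\pi y))|\le|G(jy)|\le\big(6y(y+1)\big)^{1-\omega}(y^4E)^{\omega/2}\le6y(y+1)E^{\omega/2}.$$

The claim follows because $E\le1$. ∎

*Proof of the theorem:* Set

$$\tau=\max\{6\ell/R,\,2\pi W\},\quad \varrho=\exp(-\tau),\quad d=1-\varrho,\quad z_k=\varrho^k\zeta\quad(k=1,2,3).$$

By concavity, $d\ge(1-\exp(-6))/R$. Consequently,

$$\varrho^R\le\exp(-6)R^{-6}\le d^5/320.\tag{7}$$

Let $S(u)=\sum_ns_nu^n$, and define the Laurent polynomial

$$F_{x,y}(w)=S(xw)\tilde S(y/w)=f_0(xy)+\sum_{r\ge1}\big[y^rf_r(xy)w^{-r}+x^r\tilde f_r(xy)w^r\big].$$

The product form shows that $F_{z_1,1}F_{z_2,\varrho}=F_{z_1,\varrho}F_{z_2,1}$. Comparing constant terms, we obtain

$$\begin{aligned}f_0(z_1)f_0(z_3)-f_0(z_2)^2=\sum_{r\ge1}z_1^r\big[&(1+\varrho^{2r})f_r(z_2)\tilde f_r(z_2)\\&-\varrho^rf_r(z_1)\tilde f_r(z_3)-\varrho^rf_r(z_3)\tilde f_r(z_1)\big].\end{aligned}\tag{8}$$

For a phase-only code, $f_0(z)=(1-z^N)/(1-z)$. Since $N>R$, the left side of (8) is within $6\varrho^{R+1}/d^2$ of

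$$\frac1{(1-z_1)(1-z_3)}-\frac1{(1-z_2)^2}=\frac{z_1d^2}{(1-z_1)(1-z_2)^2(1-z_3)},$$

whose modulus is at least $\varrho d^2/16$.

Let $M$ be the maximum of $|f_r(z_k)|$ over $1\le r\le R$ and $1\le k\le3$. For every $r$, both $|f_r(z_k)|$ and $|\tilde f_r(z_k)|$ are at most $1/d$. The terms of (8) with $r\le R$ therefore total at most $4\varrho M/d^2$, and the others total at most $4\varrho^{R+1}/d^3$. Hence

$$\frac{d^2}{16}\le\frac{4M}{d^2}+\frac{10\varrho^R}{d^3},$$

and (7) gives $M\ge d^4/128$.

We may assume $\Phi\le1$. Apply Lemma A.1 to $f_r(\zeta z)$ with $y=k\tau/(2\pi)$, where $r,k$ attain $M$. Here $W\le y\le\tau/2$ and $1+1/y\le3R$, so

$$d^4/128\le18R\,\Phi^{W/(8\tau)} .$$

It follows that $\ln(1/\Phi)\le C\ell\tau/W\le C\ell+C\ell^2/A$. ∎

### B. Proof of Theorem 3.2

*Proof:* Let $R_0\ge2$ be an absolute constant, fixed below. For $R<R_0$, Theorem 3.1 suffices. Otherwise put $L=\lfloor R/R_0\rfloor$ and $\beta=4/(WL)$, so that $4\le\beta\le8R_0/A$. Define

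$$U(x)=\left(\frac{\sin\sqrt{x+x^2/\beta^2}}{\sqrt{x+x^2/\beta^2}}\right)^4 .$$

This function is entire, of exponential type $4/\beta$, and real on $\mathbb R$. It has the following properties:

- $U\ge c$ on $[0,1]$.
- $|U(x)|\le\min\{1,x^{-2}\}$ for $x\ge0$ and for $x\le-2\beta^2$, because the radicand is then at least $|x|$.
- $|U|\le\exp(2\beta)$ on $\mathbb R$, because the radicand is at least $-\beta^2/4$.

In particular, $|U(x)|\le\exp(C\beta)(1+|x|)^{-2}$ on $\mathbb R$.

Consider the real two-dimensional space of functions $\varphi(t)=(a+bt/L)U(t/L)$. The terms $0\le n\le L$ show that $\sum_{n=0}^{N-1}\varphi(n)^2\ge cL(a^2+b^2)$. The space thus has a basis $\varphi_1,\varphi_2$ that is orthonormal on $\{0,\dots,N-1\}$, with coefficients $O(L^{-1/2})$. The bounds on $U$ yield

$$\sum_{n>R/2}\varphi_i(n)^2\le\frac{CL}{R}\le\frac1{10},\qquad\int_{\mathbb R}\varphi_i^4\le\exp(C\beta),\tag{9}$$

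where $R_0$ is chosen large enough for the bound $1/10$.

Extend $\boldsymbol s$ by zero and form the $2R$ unit vectors

$$v_{i,k}(n)=\varphi_i(n-k)s_{n-k},\qquad i=1,2,\quad0\le k<R.$$

Let $\lambda$ be the largest eigenvalue of their Gram matrix. Then $\sum_{i,k}|v_{i,k}(n)|^2\le\lambda$ for each $n$. By (9), every vector has energy at least $9/10$ on the coordinates $0\le n\le3R/2-1$. Hence $1.8R\le1.5R\lambda$, so $\lambda\ge6/5$.

The two vectors with the same shift are orthogonal. If the shifts differ by $r\ge1$, the inner product is, up to conjugation, $\sum_nh(n)s_n\bar s_{n+r}$ with $h(t)=\varphi_i(t)\varphi_{i'}(t+r)$. The function $h$ has exponential type at most $2W\le\pi W$, and its $L^2$ norm is at most $\exp(C\beta)$. By the Paley–Wiener theorem, its Fourier transform $\hat h$ is supported in $[-W/2,W/2]$. Thus

$$\Big|\sum_nh(n)s_n\bar s_{n+r}\Big|=\Big|\int_{-W/2}^{W/2}\hat h(\nu)f_r(e(\nu))\,d\nu\Big|\le\exp(C\beta)\sqrt{W\Phi_r}.$$

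Each row of the Gram matrix has at most four entries for each $r$. Gershgorin's theorem and the Cauchy–Schwarz inequality give $\lambda\le1+4\exp(C\beta)\sqrt{A\Phi}$. Since $\lambda\ge6/5$, $A\le1$, and $\beta\le8R_0/A$, the theorem follows. ∎

### C. Proof of Theorem 3.3

Let $0<\epsilon<1$ and an integer $K\ge1$ be parameters, fixed at the end. The constants $C$ in this proof do not depend on them. Put

$$L=KP,\qquad D=\lceil1000\ell\rceil,\qquad B=DL,\qquad Q=\lfloor T/B\rfloor .$$

Our choice of $C_0$ will ensure that $T\ge64m^2B$.

*1) Carriers:* Choose $\kappa\in[0,1)$ with $\langle h\kappa-h'P\mu_0\rangle\ge1/40$ for $h=1,2$ and all integers $|h'|\le2$. These ten conditions exclude a set of measure at most $1/2$. Any frequency $\xi\in(\kappa+\mathbb Z)/P$ then satisfies

$$\langle h\xi-h'\mu_0-k/P\rangle\ge\frac1{40P}\qquad(h=\pm1,\pm2,\ |h'|\le2,\ k\in\mathbb Z).\tag{10}$$

We choose $D$ such frequencies with

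$$\Big|\frac1D\sum_{i=1}^De(h\xi_i)\Big|\le\frac1{10}\qquad(1\le h\le2R).\tag{11}$$

The standard random argument (cf. [13]) provides them. Take $\xi_i=(\kappa+k_i)/P$ with $k_i$ independent and uniform modulo $P$. Each summand has mean zero, and Hoeffding's inequality bounds the total failure probability by $8R\exp(-D/400)<1$.

*2) Phase Law:* Divide $[0,QB)$ into blocks of length $B$, and each block into $D$ cells of length $L$. Block $q$, $0\le q<Q$, has a control vector $x_q\in\mathbb C^R$. We write $\|x\|=\max_q|x_q|_1$ and require $\|x\|\le1$.

Let $\psi_n=\max\{0,1-|4n/L-2|\}$. This triangular window is supported in $(L/4,3L/4)$, and $\Sigma=\sum_n\psi_n^2\ge L/6$. In the cell starting at $t=qB+(i-1)L$, put $\xi=\xi_i$ and $\theta_{t+n}=u_n+v_n(x_q)$, where

$$u_n=2\epsilon^2\psi_n\cos(2\pi\xi n),\qquad v_n(a)=2\epsilon^3\psi_n\,\Re\sum_{k=1}^Ra_k\,e(\mu_kt-k\xi)\,e((\mu_k-\xi)n).$$

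Set $\theta=0$ outside the cells. Since $R\le L/8$, the support condition holds, and $\Delta_r\theta$ on a cell involves only that cell's $u$ and $v$.

Let $\mathcal P$ be the space of $\mathbb C^R$-valued polynomials of degree less than $m$. Define a linear functional $\mathcal M(x)$ on $\mathcal P$ by

$$\mathcal M(x)[p]=\sum_{r=1}^R\sum_{n=0}^{T-1}p_r(n)\Big[b_{r,n}+e(-\mu_rn)\big(\exp(j\Delta_r\theta_n)-1\big)\Big].$$

Our goal is to find $x$ with $\mathcal M(x)=0$.

*3) Two Estimates:* For $p\in\mathcal P$, put

$$\|p\|=B\sum_{q=0}^{Q-1}|p(qB)|_\infty,\qquad V(p)=\int_0^T|p'(t)|_\infty\,dt .$$

*Lemma A.2:* We have $V(p)+|p(0)|_\infty\le Cm^2\|p\|/T$. In particular, $\|\cdot\|$ is a norm on $\mathcal P$.

*Proof:* Let $g(\vartheta)=p(T(1+\cos\vartheta)/2)$, an even trigonometric polynomial of degree less than $m$. The interpolation formula of M. Riesz [14, Ch. X] expresses $g'$ as a combination of translates of $g$, with scalar coefficients of total modulus $m$. Hence

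$$V(p)=\int_0^\pi|g'|_\infty\le m\int_0^\pi|g|_\infty .$$

Convolution with the Dirichlet kernel gives $\max|g|_\infty\le(2m/\pi)\int_0^\pi|g|_\infty$. The two end intervals of length $\pi/(8m)$ therefore carry at most half of this integral. Elsewhere $\sin\vartheta\ge1/(4m)$. Changing variables, we get

$$V(p)\le\frac{16m^2}{T}\int_0^T|p|_\infty\le\frac{32m^2}{T}\big(\|p\|+BV(p)\big).$$

The last step compares $p$ on each block with its initial value, after extending the last block to $T$. Since $T\ge64m^2B$, we obtain $V(p)\le64m^2\|p\|/T$. Finally, $|p(0)|_\infty\le V(p)+\|p\|/(QB)$. ∎

Next, let $\mathcal W$ be the Banach algebra of functions $h(n,n')=\int e(\lambda n+\lambda'n')\,d\sigma(\lambda,\lambda')$ on $\mathbb Z^2$. Here $\sigma$ is a complex measure on the torus, and $\|h\|_{\mathcal W}$ is its total variation. Write $\Delta u(n,n')=u_n-u_{n'}$, and similarly for $v$. The window $\psi$ is a translate of a positive definite sequence with peak one, so it has norm one. Thus

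$$\|\Delta u\|_{\mathcal W}\le4\epsilon^2,\qquad\|\Delta v(a)\|_{\mathcal W}\le4\epsilon^3|a|_1.\tag{12}$$

*Lemma A.3:* Let $h\in\mathcal W$ satisfy $h(n,n+r)=0$ for $n\notin[0,L)$ and $1\le r\le R$. For an interval $J\subseteq[0,L)$,

$$\sum_{r=1}^R\Big|\sum_{n\in J}e(-\mu_rn)h(n,n+r)\Big|\le\begin{cases}CL\|h\|_{\mathcal W},&J=[0,L),\\ CL\ell\|h\|_{\mathcal W},&\text{any }J.\end{cases}$$

*Proof:* For any finitely supported weight $\chi$, the integral representation gives

$$\sum_r\Big|\sum_n\chi_ne(-\mu_rn)h(n,n+r)\Big|\le\|h\|_{\mathcal W}\sup_\lambda\sum_r\Big|\sum_n\chi_ne((\lambda-\mu_r)n)\Big|.$$

The $\mu_r$ are $1/P$-separated modulo one. If $\chi$ is the indicator of $J$, the innermost sum on the right is bounded by $\min\{L,\langle\lambda-\mu_r\rangle^{-1}\}$. Summing over $r$ gives at most $C(L+P\ell)\le CL\ell$.

For the whole cell, the support assumption lets us take the trapezoid $\chi$ that equals one on $[0,L]$ and vanishes outside $[-L,2L]$. Two summations by parts give the bound $C\min\{L,L^{-1}\langle\lambda-\mu_r\rangle^{-2}\}$. Its sum over $r$ is at most $C(L+P^2/L)\le CL$. ∎

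*4) Linearization:* Let $\|\cdot\|_*$ be the norm dual to that of $\mathcal P$. Put

$$\gamma=\frac{\epsilon^5\Sigma}{L}\ge\frac{\epsilon^5}6,\qquad \eta=\epsilon^6+\frac1K+\frac{m^2B}{T},\qquad(\mathcal Ly)[p]=\gamma B\sum_{q,r}y_{q,r}\,p_r(qB).$$

Let $\mathcal M'(x)y$ denote the real directional derivative. We claim that, for $\|x\|\le1$,

$$\|\mathcal M(0)\|_*\le C\eta,\qquad\|\mathcal M'(x)y-\mathcal Ly\|_*\le(0.3\gamma+C\eta)\|y\|.\tag{13}$$

It suffices to treat $\|y\|=1$. By summation by parts, (4), and Lemma A.2, the terms $b_{r,n}$ contribute at most $P\ell\,(|p(0)|_\infty+V(p))\le C\eta\|p\|$ to $\mathcal M(0)[p]$.

The rest of $\mathcal M(0)[p]$, and all of $(\mathcal M'(x)y)[p]$, is a sum over cells of

$$\sum_{r=1}^R\sum_{n=0}^{L-1}p_r(t+n)\,e(-\mu_r(t+n))\,h(n,n+r),$$

where $h$ is, respectively,

$$\begin{aligned}\exp(j\Delta u)-1&=j\Delta u-\tfrac12(\Delta u)^2+h_0,\\ j\Delta v(y_q)\exp\big(j\Delta u+j\Delta v(x_q)\big)&=j\Delta v(y_q)-\Delta u\,\Delta v(y_q)+h_1.\end{aligned}\tag{14}$$

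By (12), the left sides have $\mathcal W$-norm at most $C$, and the remainders $h_0,h_1$ have norm at most $C\epsilon^6$. All of these functions satisfy the support assumption of Lemma A.3.

We first replace $p$ throughout block $q$ by $p(qB)$. A terminal segment of a block consists of at most $D$ whole cells and one partial cell. By Lemma A.3, the unweighted sum over that segment, viewed as a vector indexed by $r$, has $|\cdot|_1$-norm at most $C(DL+L\ell)\le CB$. Summation by parts bounds the total replacement error by $CBV(p)\le C\eta\|p\|$.

After this replacement, Lemma A.3 bounds the total contribution of $h_0$ or $h_1$ by $C\epsilon^6\|p\|$.

It remains to treat the explicit terms in (14). At $(n,n+r)$ they expand into tones $\Psi_ne(\lambda n)$, where $\Psi_n$ is one of $\psi_n$, $\psi_{n+r}$, $\psi_n^2$, $\psi_n\psi_{n+r}$, $\psi_{n+r}^2$.

- The first line gives boundedly many terms with bounded coefficients and $\lambda\in\{0,\pm\xi,\pm2\xi\}$.
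- For each $k$, the second line gives boundedly many terms with coefficients $O(|y_{q,k}|)$ and $\lambda\in\{\pm\mu_k,\pm(\mu_k-\xi),\pm(\mu_k-2\xi)\}$.

By (2), the points $0,\pm\mu_1,\dots,\pm\mu_R$ are $1/P$-separated modulo one. Together with (10), this gives $\langle\lambda-\mu_r\rangle\ge1/(40P)$ for every term except the resonant ones, which have $\lambda=\mu_k$ and $k=r$.

The second differences of each $\Psi$ have total modulus at most $C/L$. Hence, for each $\lambda$, summing over the nonresonant $r$ gives

$$\sum_r\Big|\sum_n\Psi_ne((\lambda-\mu_r)n)\Big|\le\sum_r\frac{C}{L\langle\lambda-\mu_r\rangle^2}\le\frac{CP^2}{L}\le\frac{CL}{K}.$$

All nonresonant terms together thus contribute at most $C\|p\|/K$.

The resonant terms come from $-\Delta u\,\Delta v(y_q)$. In one cell, they multiply $p_r(qB)$ by

$$-\epsilon^5y_{q,r}\,e(-r\xi)\sum_n\big(\psi_n-\psi_{n+r}e(r\xi)\big)\big(\psi_n-\psi_{n+r}e(r\mu_r-r\xi)\big).$$

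Since $\sum_n|\psi_n-\psi_{n+r}|\le2R\le L/K$, this equals

$$\epsilon^5\Sigma\,y_{q,r}\big[1-(1+e(r\mu_r))e(-r\xi)+e(r\mu_r)e(-2r\xi)\big]+O(|y_{q,r}|L/K).$$

By (11), the average of the bracket over the $D$ cells of a block is within $0.3$ of one. Summing over cells and lags proves (13).

*5) Iteration:* Choose $\epsilon$ small, then $K$ large, and then $C_0$ large, so that $T\ge64m^2B$ and the terms $C\eta$ in (13) are at most $\gamma/5$. These choices are absolute because $\gamma\ge\epsilon^5/6$ and $B\le CKR\ell$.

Sampling at the points $qB$ embeds $\mathcal P$ isometrically in $(\mathbb C^R)^Q$ with the norm $B\sum_q|\cdot|_\infty$. By the Hahn–Banach theorem, every functional $\Lambda$ on $\mathcal P$ equals $\mathcal Ly$ for some $y$ with $\|y\|\le\|\Lambda\|_*/\gamma$.

Start from $x^0=0$. At step $k$, let $y^k$ minimize $\|y\|$ subject to $\mathcal Ly=-\mathcal M(x^k)$, and set $x^{k+1}=x^k+y^k$. Integrating (13) along each step gives, by induction,

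$$\|x^k\|\le1-2^{-k},\qquad\|\mathcal M(x^k)\|_*\le\gamma2^{-k-1},\qquad\|y^k\|\le2^{-k-1}.$$

The iterates converge to a point with $\mathcal M(x)=0$, which is (5). ∎

### D. Proof of Theorem 3.4

*Proof:* Suppose that a sequence $g$ is supported on $T$ consecutive integers and annihilates all polynomials of degree less than $m$. If $WT\le m/20$, then

$$\Big|\sum_ng_ne(\nu n)\Big|\le T2^{-m}\max_n|g_n|\qquad(|\nu|\le W/2).\tag{15}$$

Indeed, the Taylor remainder of $e(\nu n)$ on the support is at most $(\pi WT)^m/m!\le(3\pi WT/m)^m\le2^{-m}$.

Take $m=\lfloor1/(40C_0A\ell)\rfloor$ and $T=\lceil C_0m^2R\ell\rceil$. For a small enough constant in the hypothesis, we have $m\ge1$, $W\le1/P$, $WT\le m/20$, and $2T\le R/A^2\le N$.

Put $T_0=m(2P-1)\le T$. Let $w$ be the indicator of $[0,N-1-T_0]$ convolved $m$ times with the uniform distribution on $\{0,\dots,2P-1\}$. This window is symmetric and unimodal on $[0,N-1]$, takes values in $[0,1]$, and equals one on $[T_0,N-1-T_0]$. For $|\nu|\le W/2$ we have $\langle\nu-\mu_r\rangle\ge1/(2P)$. Each convolution then contributes a factor of at most $1/2$ to the transform, so

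$$\Big|\sum_nw_ne((\nu-\mu_r)n)\Big|\le P2^{-m}.\tag{16}$$

For $0\le n<N$, set $b_{r,n}=e(-\mu_rn)(\mathbf 1_{\{n<N-r\}}-w_n)$. It vanishes outside the end segments $[0,T)$ and $[N-T,N)$. The superlevel sets of $w$ are intervals, so every interval sum of $b_{r,n}$ has modulus at most $1/\langle\mu_r\rangle$. By (2), $\sum_r1/\langle\mu_r\rangle\le P\ell$.

We apply Theorem 3.3 on each end segment. Translating a segment only multiplies the $r$-th equation by a unimodular constant. Let $\theta$ be the sum of the two perturbations. Their supports ensure that they do not interact at lags up to $R$. By (3),

$$e(\alpha r^2/2)f_r(e(\nu_0+\nu))=\sum_nw_ne((\nu-\mu_r)n)+\sum_ng_{r,n}e(\nu n),$$

where $g_{r,n}$ is the bracket in (5). It has modulus at most $3$, is supported on the end segments, and annihilates polynomials of degree less than $m$ on each. Hence (15) and (16) give

$$|f_r(e(\nu_0+\nu))|\le7T2^{-m}\qquad(1\le r\le R,\ |\nu|\le W/2).\tag{17}$$

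Thus $\Phi\le49RT^24^{-m}\le CR^42^{-m}$. Now $m\ge1/(80C_0A\ell)$. If $A\le c/\ell^2$ with $c$ small enough, it follows that $\Phi\le2^{-m/2}$, which proves the theorem. ∎

### E. Proof of Corollary 3.5

*Proof:* The cut $f_r$ vanishes to order at least $m$ at $\zeta$ exactly when the sequence $s_n\bar s_{n+r}\zeta^n$, $0\le n<N-r$, annihilates polynomials of degree less than $m$.

For the upper bound, apply Theorem 3.3 with $T=N=\lceil C_0m^2R\ell\rceil$ and $b_{r,n}=e(-\mu_rn)\mathbf 1_{\{n<N-r\}}$. Condition (4) holds as in Appendix D, and (3) and (5) give the nulls.

For the lower bounds, take a code with these nulls, so that $m<N$. We may assume $N\le m^2R$. We may also assume $m\ge C_1\ell$ for a large absolute constant $C_1$, since otherwise $N>R$ already gives the first bound.

For $W\le m/(20N)$, (15) yields $\Phi\le RN^24^{-m}\le\exp(-m)$. With $W=m/(20N)$, Theorem 3.1 gives

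$$m\le C\ell+\frac{C\ell^2N}{mR},$$

so $N\ge cm^2R/\ell^2$. If $\nu_0=0$, take $W=\min\{m/(20N),1/R\}$ instead. Theorem 3.2 gives $m\le C\max\{N/(mR),1\}$, so $N\ge cm^2R$. ∎

### F. Proof of Proposition 4.1

*Proof:* Assume $\nu_0<0$. Take $m$, $T$, and $w$ as in Appendix D with $R=1$, so that $T\le W^{-2}$. The first $T$ values of $w$ are the same for every total length of at least $2T$.

Apply Theorem 3.3 with $R=1$, $\mu_1=-\nu_0\in[1/8,3/8]$, and $b_{1,n}=\zeta^n(1-w_n)$. It gives unimodular numbers $h_n=\exp(j\Delta_1\theta_n)$ such that $\zeta^n(h_n-w_n)$, $0\le n<T$, annihilates polynomials of degree less than $m$. By conjugation, so does $\zeta^{-n}(\bar h_n-w_n)$.

The symmetry of $w$ and the argument for (17) now show that every sequence

$$(h_0,\dots,h_{T-1},1,\dots,1,\bar h_{T-1},\dots,\bar h_0)\tag{18}$$

of length at least $2T$ has a transform of modulus at most $7T2^{-m}\le\exp(-c/W)$ on the Doppler interval. Let

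$$\boldsymbol s=(h_0,\dots,h_{T-1},1,\dots,1,h_{T-1},\dots,h_0)$$

have length $N$. For every $T\le r\le N-2T$, the lag product $s_n\bar s_{n+r}$ has the form (18). ∎
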